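# Why Do Minimum-Norm CNNs Learn the Same First Layer from Noisy and Random Labels? A Memorization Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowers and Weiss reported that the energy profile of a CNN's first layer hardly changes with the seed, with the width, or when the labels are replaced by random ones. Their explanation uses a linear CNN and labels that are uncorrelated with the input. We prove this consistency for bias-free ReLU CNNs of any fixed depth and unrestricted width that reach a prescribed squared error with nearly minimal weight norm. Take any $n$ bounded images that the architecture can fit, label them by a fixed teacher network plus independent sub-Gaussian noise, and require an error below the noise level. For most small rescalings of the patch spectrum, the profile of every such network approaches the profile learned from the noise alone as $n$ grows. We obtain a similar result for classification in CNNs that average over many independent, non-degenerate tiles. There, for most error levels, binary labels that depend on finitely many pooled features give the same profile as fair coin flips. The reason is that the profile is a gradient of the cost of fitting the labels, and this cost is dominated by memorization. We do not analyze gradient descent or derive a formula for the profile.

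## 1 Introduction

Convolutional networks that are trained separately often end up with similar weights, most visibly in the first layer. Chowers and Weiss [1] made this observation quantitative. They treated the first layer as a filter bank and measured its energy along each principal component of the image patches. This "energy profile" is almost identical across seeds and widths. It also changes little, with correlations of 0.9 and above, when the labels are replaced by random ones.

Why should a network that learns to recognize objects have the same first layer as a network that has nothing to learn? The analysis in [1] concerns a linear CNN with one hidden layer, and it assumes that the labels are uncorrelated with the patches. For that model, true labels are no more predictable than random ones. The puzzle, however, is about deep nonlinear networks, for which true labels are highly predictable.

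In this paper we give an answer for bias-free ReLU CNNs that reach a prescribed squared error with nearly minimal weight norm. Call the smallest such norm the *cost* of the labels. We show that **the energy profile is a gradient of the cost**, viewed as a concave function of the inverse patch variances. Label sets with proportional costs therefore have the same profile at most patch spectra. We then show that, once the error is below the noise level, **the cost is dominated by memorization**. The predictable part of the labels has a bounded price, while the price of the remainder diverges with the number of examples.

This yields two results, both valid at every fixed depth and for most small rescalings of the patch spectrum.

- On arbitrary bounded images that the architecture can fit, a teacher network plus noise gives asymptotically the same profile as the noise alone (Theorem 4.1). This includes minimum-norm interpolation.
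- In CNNs that pool over many independent, non-degenerate tiles, binary labels that depend on finitely many pooled features give asymptotically the same profile as fair coins, for most error levels (Theorem 4.2).

Both results hold for all nearly minimal networks at once, so they also give consistency across seeds and widths.

## 2 Quantifying Consistency using Energy and Cost

An image $x$ is given by its patches $p_j(x)\in\mathbb R^d$, which may overlap. An *architecture* has $L\ge2$ layers. The first applies a filter matrix $W_1$ to every patch. Layers $2,\dots,L-1$ are convolutions with arbitrary kernel sizes, strides and zero padding, which includes fully connected layers. Each hidden layer is followed by a ReLU and optionally by max or average pooling. The last layer is linear, with scalar output $f_\theta(x)$. There are no biases or normalization layers, although the patches may contain a constant coordinate.

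The spatial layout is fixed, and the number of channels in each layer is arbitrary. We write $\|\theta\|^2=\sum_l\|W_l\|_F^2$. We let $F(\theta)\in\mathbb R^n$ be the vector of outputs on the $n$ training images, and we put $|v|_n^2=|v|^2/n$.

We use two operations on networks.

- *Scaling.* Multiplying a layer by $t>0$ multiplies the output by $t$, and negating the last layer negates it. Multiplying the layers by positive factors whose product is one is called *rebalancing*.
- *Grafting.* The network $\theta\oplus\theta'$ runs $\theta$ and $\theta'$ in disjoint channels and adds their outputs. The squared norms of the layers add as well.

Let $u_1,\dots,u_d$ be the PCA vectors of the patches, and let $E_i(\theta)=|W_1u_i|^2$. Up to normalization, $E_i$ is the square of the $i$th entry of the profile in [1].

One experiment in [1] changes the patch spectrum by rescaling a PCA coefficient. We do this for all coefficients, multiplying the $i$th by $a_i^{-1/2}$. Each network on the original patches corresponds to a network on the rescaled patches that computes the same function.

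**Definition 2.1.** The squared norm and the **energy profile** of the corresponding network are
$$
R_a(\theta)=\sum_{i=1}^d a_iE_i(\theta)+\sum_{l\ge2}\|W_l\|_F^2,\qquad
P_i(\theta)=\frac{a_iE_i(\theta)}{\sum_j a_jE_j(\theta)} .
$$

**Definition 2.2.** The **cost** of a set $S$ of networks is $N(a)=\inf_{\theta\in S}R_a(\theta)$. A network in $S$ is **$\varepsilon$-efficient** if $R_a(\theta)\le(1+\varepsilon)N(a)$. When $S=\{\theta:|y-F(\theta)|_n^2\le\tau\}$ is the set of networks that fit $y$ with error $\tau$, we write $N(a;y,\tau)$.

**Definition 2.3.** The **discrepancy** between two sets $S,S'$ is
$$
\Delta=\sup\|P(\theta)-P(\theta')\|_1 ,
$$
where the supremum is over all $\varepsilon$-efficient $\theta\in S$ and $\theta'\in S'$. We put $\Delta=2$ if either cost is $0$ or $\infty$.

The cosine between the two profiles in the sense of [1] is at least $1-\Delta/2$. By the triangle inequality, any two efficient networks for the same labels are within $2\Delta$ of each other, whatever their widths.

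Throughout, $\varepsilon>0$ and $0<\delta\le\frac12$. Unless stated otherwise, **$a$ is uniform on $[1,1+\delta]^d$** and independent of everything else. A small $\mathbb E\Delta$ thus means that the profiles agree for most spectra within a factor $1+\delta$ of the original one.

## 3 Is Consistency due to Equal Costs?

Two networks with the same norm can have very different filters. Our first theorem shows that this cannot persist over a range of spectra if both networks are efficient. To compare costs, put $m(s,t)=\min\{1,|\log(s/t)|\}$, with $m=1$ if $s$ or $t$ is $0$ or $\infty$.

**Theorem 3.1.** *Let $S,S'$ be random sets of networks that are closed under rebalancing, with costs $N,N'$. Suppose that for some constant $\kappa>0$,*
$$
\mathbb E\,m\big(N(b),\kappa N'(b)\big)\le\rho\qquad\text{for all }b\in[\tfrac12,2]^d .
$$
*Then*
$$
\mathbb E\Delta\le250\,Ld\,\sqrt{\frac{\varepsilon+\rho}{\delta}} .
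$$

*Proof Sketch.* The cost is an infimum of affine functions of $a$, so it is concave, although the training problem is far from convex. The energies of an efficient network are the slopes of an approximate tangent plane. Two nearby concave functions have nearby tangent planes except close to their kinks, and a random $a$ is rarely close to a kink. The full proof is in Appendix A.1. ∎

## 4 Theory in Deep ReLU CNNs

It remains to compare the cost of true labels with the cost of random labels. Fix $\tau_1<1$ and an interval $I\subset[0,\tau_1]$ of positive length, and put
$$
\rho_n=n^{-1/L}+n^{-1/2}\log^{3/2}n .
$$

**Theorem 4.1.** *Take any $n$ images whose patches have norm at most one, and suppose that the architecture can fit any labels on them. Let*
$$
y=F(\theta^*)+\sigma\xi ,
$$
*where $\theta^*$ is a network, $\sigma>0$, and the $\xi_i$ are independent with mean zero, average variance one and $\mathbb E e^{\xi_i^2/K^2}\le2$. Compare the networks that fit $y$ with error $\sigma^2\tau$ to those that fit $\xi'$ with error $\tau$, in either of two settings.*

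*(a) $\xi'=\xi$, and $\tau$ is any number in $[0,\tau_1]$.*

*(b) $\xi'$ is an independent copy of $\xi$, $\tau$ is uniform on $I$, and all labels with $|\cdot|_n\le1$ can be fitted exactly with $\|\theta\|^2\le n^A$.*

*Then*
$$
\mathbb E\Delta\le C\sqrt{\frac{\varepsilon+\rho_n}{\delta}} .
$$
*The constant depends only on the architecture, $K$, $\tau_1$, an upper bound on $\sigma^{-2/L}\|\theta^*\|^2$, and in (b) on $A$ and $|I|$.*

*Proof Sketch.* Grafting the teacher or its negative turns a solution of one problem into a solution of the other, at a bounded price. A Rademacher bound shows that fitting the noise costs at least of order $n^{1/L}$, so the ratio of the two costs tends to a constant. For (b), we also show that the cost concentrates at most error levels. The full proof is in Appendices A.2 and A.3. ∎

When the $\xi_i$ are identically distributed, $\xi'$ consists of random labels in the usual sense. The theorem then says that the limiting behavior of the profile depends neither on the teacher nor on the noise level. The images are arbitrary, and the labels may be strongly correlated with them. Part (a) covers exact interpolation, $\tau=0$.

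The fitting assumption in (b) is mild. It holds, for example, without pooling if the patches have a constant coordinate and those at one position feeding the output are $n^{-c}$-separated. One projects these patches to a line and interpolates piecewise linearly.

Class labels with conditional mean $F(\theta^*)$ also satisfy Theorem 4.1, but their residuals are not identically distributed. To compare class labels with fair coins, we turn to a deep nonlinear version of the pooled model in [1].

Let an image consist of $J$ independent *tiles* $z_1,\dots,z_J$ from a fixed distribution with bounded patches, and let the $u_i$ be the population PCA vectors. The network is applied to each tile, and its output is the centered pooled feature
$$
\Phi_\theta(x)=\frac1{\sqrt J}\sum_{j=1}^J\big(f_\theta(z_j)-\mathbb Ef_\theta(z)\big).
$$
We call the tiles *non-degenerate* if there is an $A$ with the following property. For all large $M$, there are $M$ networks with $\|\theta\|^2\le M^A$ whose outputs on a tile have covariance at least $M^{-A}\mathrm{Id}$. This holds, for instance, if a tile is a single patch, $d\ge2$, and the patch density is bounded below on some ball (Appendix A.4).

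**Theorem 4.2.** *Take $n$ independent images with non-degenerate tiles. Give them labels $y=\pm1$ with*
$$
\Pr(y=1\mid x)=\varphi\big(\Phi_{\psi_1}(x),\dots,\Phi_{\psi_k}(x)\big),
$$
*where $\psi_1,\dots,\psi_k$ are fixed networks whose outputs on a tile have nonsingular covariance, and $\varphi:\mathbb R^k\to[0,1]$ is continuous almost everywhere. Let $\sigma^2$ be the limit, as $J\to\infty$, of the error of the best linear predictor of $y$ from these $k$ features. Then $\sigma^2\ge1-2/\pi$.*

*Compare the networks that fit $y$ with error $\sigma^2\tau$ to those that fit independent fair signs $y'$ with error $\tau$, where $\tau$ is uniform on $I$. Then, with $C$ independent of $n$, $\varepsilon$ and $\delta$,*
$$
\limsup_{J\to\infty}\mathbb E\Delta\le C\sqrt{\frac{\varepsilon+\rho_n}{\delta}} .
$$

*Proof Sketch.* The pooled outputs of all networks converge jointly to a Gaussian process. We may then rotate the labels in $\mathbb R^n$, keeping the $k$ features fixed, without changing the distribution of the costs. A random rotation turns the true labels into a linear signal plus nearly Gaussian noise, and it turns the coin flips into nearly Gaussian noise. The argument for Theorem 4.1(b) then applies. The full proof is in Appendix A.4. ∎

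The labels in Theorem 4.2 may be deterministic. The part of a sign that no pooled feature can express plays the role of the noise.

## 5 Comparing Theory to Practice

We report no new experiments. Instead we compare the theorems with the experiments in [1] and with the way networks are trained. The propositions are proved in Appendix A.5.

**Labels that change the profile.** Chowers and Weiss broke the agreement with random labels by labeling each image according to its energy in one component. Such labels are simple and noiseless, and in that case our conclusion can fail completely.

**Proposition 5.1.** *Take a fully connected architecture and a training set that contains $u_j$. For the labels $(u_j^\top x)_+$ and $\tau=0$, every $\varepsilon$-efficient network has $P_j\ge1-e^2L\varepsilon$.*

On the same images, noiseless labels can therefore put all the energy in any chosen component. By Theorem 4.1, any fixed amount of noise erases this difference as $n\to\infty$, provided that the images can be fitted.

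**Frozen first layers.** It was found in [1] that freezing the first layer barely affects the loss of a deep network, which suggests that the loss does not determine the profile. This agrees with our account. Any network can be padded with unused filters until its profile is flat. This multiplies $\|W_1\|_F^2$ by at most $d$, so after rebalancing $\|\theta\|^2$ grows by a factor of at most $d^{1/L}$. The profile is selected by the norm, and the preference weakens with depth.

**Other optimizers.** Theorem 4.1(a) does not require global optimality. Its proof applies to any nonempty sets $S$ and $S'$ of networks that fit $y$ and $\sigma\xi$, respectively, with error $\sigma^2\tau$. We only need both sets to be closed under rebalancing, and grafting $\pm\theta^*$ to map each into the other. One may generate them from SGD runs at different values of $a$. A persistent difference between the SGD profiles then implies that some runs are beaten in norm by networks assembled from other runs and the teacher.

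**Weight decay.** One can also fix the penalty instead of the error.

**Proposition 5.2.** *Let $y$ be as in Theorem 4.1, let $\xi'$ be an independent copy of $\xi$, and let $\gamma,\varepsilon\in(0,1]$. Let $\theta$ and $\theta'$ range over the minimizers, up to an additive $\varepsilon$, of $|y-F|_n^2+\gamma R_a$ and $|\sigma\xi'-F|_n^2+\gamma R_a$. Then, with $C$ depending only on $d,K,\sigma,\|\theta^*\|$,*
$$
\mathbb E\sup_{\theta,\theta'}\ \gamma\sum_i|E_i(\theta)-E_i(\theta')|\le C\sqrt{\frac{\varepsilon+\gamma+\sqrt{\log n/n}}{\delta}} .
$$

The profiles thus agree whenever the penalty paid by the first layer is much larger than the right-hand side.

**Deeper layers.** For each layer $l\ge2$, fix an orthonormal basis for its spatial kernel. Let $E_{l,i}$ be the sum of the squared $i$th coefficients over all pairs of channels.

**Proposition 5.3.** *Give each $E_{l,i}$ its own independent uniform weight $a_{l,i}\in[1,1+\delta]$ in $R_a$. Then Theorems 3.1, 4.1 and 4.2 hold for the spatial profile of every layer, with $d$ replaced by the total number of such weights, including those of the first layer.*

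Here the randomization is a small change of the norm rather than of the data.

**Whitening.** The profiles measured in [1] approximately whiten the leading components. We do not prove this, but we can show that whitening is the extreme case.

**Proposition 5.4.** *Suppose that all patches are independent $\mathcal N(0,\sum_i\lambda_iu_iu_i^\top)$ with every $\lambda_i>0$, that the labels are independent of the images, and that $a=\mathbf 1$. Suppose that the cost is almost surely positive and attained. Then, for any measurable choice of minimizer, $\lambda_i>\lambda_j$ implies $\lambda_i\,\mathbb EP_i\ge\lambda_j\,\mathbb EP_j$.*

## 6 Related Works

The closest works are [1] and that of Maennel et al. [2]. The latter prove by symmetry that, for Gaussian inputs and random labels, the first-layer covariance is aligned with the input covariance. For true labels their evidence is empirical. Guth and Ménard [3] observe that the spatial eigenvectors of the filters agree between true and random labels across layers, while the channel eigenvectors differ. Proposition 5.3 concerns only the spatial statistics. Torralba and Weiss [4] derive partial whitening for a contrastive loss.

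Minimum-norm solutions have been used to identify representations in deep linear networks [5], and within a symmetry orbit of a nonlinear network [6]. We know of no earlier theorem that equates the first layers learned from predictable and random labels in deep nonlinear networks.

Several of our tools are classical. Passing from close convex functions to close derivatives is Griffiths' argument [7], and averaging over a small perturbation to avoid kinks is standard in spin glass theory [8]. Subadditivity of the cost under grafting appears in [9]. The layer-by-layer Rademacher bound follows [10]. That noise forces the norm of an interpolant to diverge was emphasized for kernels in [11]. Replacing a nonlinear response by a linear one plus Gaussian noise is familiar from regression with Gaussian design [12].

## 7 Discussion

We have shown that efficient deep ReLU CNNs that fit below the noise level learn, for most patch spectra, the same energy profile from true and random labels. No lack of correlation between the labels and the patches is needed. Nearly all of the norm goes into memorizing what cannot be predicted, and the first layer is shaped by that task.

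The results have clear limits. We use the squared loss and no normalization layers, and we do not prove that gradient descent finds efficient networks. We do not compare different depths, and we exclude a small set of spectra. The rate $n^{-1/(2L)}$ is slow, so the theorems identify a mechanism without giving a numerical guarantee at the scale of CIFAR10. They do reduce the question of the profile's shape to the computation of one concave function, the cost of memorizing noise.

## A Proofs of Theorems on Deep CNNs

Constants $C,c>0$ may change from line to line. We may assume that $n$ is large, and we use outer expectations where measurability is in question. The function $m$ satisfies the triangle inequality. For $0<s<\infty$ it satisfies $m(s,t)\le2|t/s-1|$, and $|t/s-1|\le2m(s,t)$ when $m(s,t)<1$.

We use the following published results.

- **Efron–Stein** [13, Theorem 3.1]. Let $X$ be a square-integrable function of independent variables, and let $X^{(i)}$ be its value after resampling the $i$th. Then $\operatorname{Var}X\le\sum_i\mathbb E(X^{(i)}-X)_+^2$.
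- **Contraction** [14, Theorem 4.12]. For bounded $T\subset\mathbb R^n$ and independent fair signs $\epsilon_i$, we have $\mathbb E\sup_{t\in T}|\sum_i\epsilon_i(t_i)_+|\le2\,\mathbb E\sup_{t\in T}|\sum_i\epsilon_it_i|$.
- **Donsker classes** [15, Section 2.10 and Appendix A.2]. Uniformly bounded Donsker classes remain Donsker under taking subsets, finite unions, absolute convex hulls, and a fixed Lipschitz function of finitely many members. The limit is a tight Gaussian process whose supremum has finite mean.
- **Portmanteau** [15, Theorem 1.3.4]. If $X_J\Rightarrow X$ and $\Psi$ is bounded and upper semicontinuous, then $\limsup\mathbb E\Psi(X_J)\le\mathbb E\Psi(X)$.
- **Gaussian matrices** [16, Theorem II.13]. For $p\ge q$, the least singular value of a $p\times q$ standard Gaussian matrix is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$.

### A.1 Proof of Theorem 3.1

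Multiplying all weights in $S'$ by $\sqrt\kappa$ changes no profile, so we take $\kappa=1$. Since $\Delta\le2$, we may assume that $(\varepsilon+\rho)/\delta\le L^{-2}$. Then $\varepsilon\le1/L$ and
$$
h:=\sqrt{\delta(\varepsilon+\rho)}\le\tfrac14 .
$$
Whether a cost is $0$ or $\infty$ does not depend on $b$. Otherwise it is concave and nondecreasing in $b$.

Fix $i$, and let $a^\pm$ be $a$ with $a_i$ replaced by $a_i\pm h$. Put
$$
Q_i=2N(a)-N(a^+)-N(a^-)\ge0 .
$$
Let $m_i$ be the sum of $m(N,N')$ over the three points $a,a^+,a^-$, so that $\mathbb Em_i\le3\rho$.

*Step 1: energies are slopes.* Suppose that $m_i<1$. If $\theta\in S$ is efficient, then
$$
N(a^\pm)\le R_{a^\pm}(\theta)\le(1+\varepsilon)N(a)\pm hE_i(\theta).
$$
Therefore
$$
N(a^+)-(1+\varepsilon)N(a)\le hE_i(\theta)\le(1+\varepsilon)N(a)-N(a^-).
$$
This interval has length $Q_i+2\varepsilon N(a)$. The same inequalities hold for an efficient $\theta'\in S'$, with $N'$ in place of $N$. Since $N(a^\pm)\le\frac32N(a)$ and $1+\varepsilon\le\frac32$, this replacement moves each endpoint by at most $3m_iN(a)$. Hence
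$$
h\,|E_i(\theta)-E_i(\theta')|\le Q_i+(2\varepsilon+3m_i)N(a). \tag{1}
$$

*Step 2: kinks are rare.* Fix $S$ with $0<N<\infty$, and fix all coordinates of $a$ except the $i$th. Let $g(t)$ be the cost when $a_i=t$, and let $H(t)=g(t+h)-g(t)$. The function $H$ is nonnegative and nonincreasing, and $Q_i=H(a_i-h)-H(a_i)$. So
$$
\int_1^{1+\delta}Q_i\,da_i=\int_{1-h}^1H-\int_{1+\delta-h}^{1+\delta}H\le h\big(g(1)-g(1-h)\big)\le h^2g(1).
$$
The last step uses $g(1-h)\ge(1-h)g(1)$. Since $g(1)\le\frac32N(\mathbf 1)$ and $N(a)\ge N(\mathbf 1)$, we obtain
$$
\mathbb E_a\frac{Q_i}{N(a)}\le\frac{3h^2}{2\delta}. \tag{2}
$$

*Step 3: the first layer carries a fixed share of the norm.* Let $\theta$ be efficient, and write $N=N(a)\in(0,\infty)$. Put $n_1=\sum_ia_iE_i(\theta)$ and $n_l=\|W_l\|_F^2$ for $l\ge2$. Rebalancing gives $N\le L(\prod_ln_l)^{1/L}$. The AM–GM inequality gives
$$
\prod_{l\ge2}n_l\le\Big(\frac{(1+\varepsilon)N}{L-1}\Big)^{L-1}.
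$$
Together these imply
$$
n_1\ge\frac NL\Big(1-\frac1L\Big)^{L-1}(1+\varepsilon)^{-(L-1)}\ge\frac N{e^2L}. \tag{3}
$$

*Step 4: conclusion.* Normalizing two nonzero nonnegative vectors $v,v'$ to have sum one leaves them at $\ell_1$ distance at most $2\|v-v'\|_1/\|v\|_1$. Using $a_i\le\frac32$ with (1) and (3), we get
$$
\Delta\le\frac{3e^2L}{h}\sum_{i=1}^d\Big(\frac{Q_i}{N(a)}+2\varepsilon+3m_i\Big).
$$
This also holds when some $m_i\ge1$, because the right-hand side then exceeds $2$. Here $Q_i/N(a)$ is read as $0$ if $N$ is $0$ or $\infty$. Taking expectations and using (2) gives
$$
\mathbb E\Delta\le3e^2Ld\,\big(\tfrac32+9\big)\sqrt{(\varepsilon+\rho)/\delta},
$$
and the constant is below $250$. ∎

### A.2 The complexity of networks of bounded norm

Let $\mathcal B=\{\theta:\|\theta\|^2\le L\}$, with all widths allowed.

**Lemma A.1.** *For images and noise as in Theorem 4.1, $\mathbb E\sup_{\theta\in\mathcal B}\langle\xi,F(\theta)\rangle\le C\sqrt n$, where $C$ depends only on the architecture. For any tile distribution with bounded patches, the class $\{f_\theta:\theta\in\mathcal B\}$ is Donsker.*

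*Proof.* Let $\mathcal V_l$ be the class of preactivations of one channel at one position in layer $l$. We require that this channel's filter and each of $W_1,\dots,W_{l-1}$ have Frobenius norm at most one. Let $\mathcal U_l$ be the corresponding class after the ReLU and pooling. If $\theta\in\mathcal B$, then $\prod_l\|W_l\|_F\le1$, so $f_\theta\in\mathcal V_L$ by rebalancing.

A member of $\mathcal V_{l+1}$ has the form $\sum_{t,c}v_{tc}\,|w_c|\,g_{tc}$. Here $t$ runs over the $k_{l+1}$ kernel offsets, $w_c$ is the filter of channel $c$ in layer $l$, and $g_{tc}\in\mathcal U_l$. By Cauchy–Schwarz,
$$
\sum_{t,c}|v_{tc}|\,|w_c|\le\sqrt{k_{l+1}} .
$$
So $\mathcal V_{l+1}$ lies in $\sqrt{k_{l+1}}$ times the absolute convex hull of $\mathcal U_l$. Each member of $\mathcal U_l$ is obtained from boundedly many members of $\mathcal V_l$ by ReLUs, averages and maxima. Finally, $\mathcal V_1$ is a bounded subset of a finite-dimensional space. The Donsker property follows by induction.

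For the first claim, symmetrization bounds the expectation by $2\mathfrak R(\mathcal V_L)$, where
$$
\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_i|\xi_i|\,g(x_i)\Big| .
$$
Cauchy–Schwarz gives $\mathfrak R(\mathcal V_1)\le C\,\mathbb E|\xi|\le C\sqrt n$. Absolute convex hulls do not change $\mathfrak R$. A ReLU at most doubles it, by contraction and the identity $|\xi_i|(t)_+=(|\xi_i|t)_+$. Maxima are handled by $\max(s,t)=s+(t-s)_+$. Thus each layer multiplies $\mathfrak R$ by at most a constant. ∎

### A.3 Comparing costs, and the proof of Theorem 4.1

We prove the comparison in a form that serves both theorems.

**Lemma A.2.** *Let $F$ be a random map from networks to $\mathbb R^n$ that respects scaling and grafting. Let $\xi$ and $\xi'$ have the same law, as in Theorem 4.1. Suppose that each is independent of $F$, though not necessarily of the other. Assume:*

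*(i) $Z=n^{-1/2}\sup_{\theta\in\mathcal B}\langle\xi,F(\theta)\rangle$ satisfies $\mathbb EZ\le C$;*

*(ii) with probability at least $1-C/n$, every vector with $|\cdot|_n\le1$ equals $F(\theta)$ for some $\theta$ with $\|\theta\|^2\le n^A$;*

*(iii) $v,v'$ are random vectors with $\mathbb E|v-\xi|^2+\mathbb E|v'-\xi'|^2\le C$.*

*Let $\tau$ be independent and uniform on $I$. Then for every $b\in[\frac12,2]^d$,*
$$
\mathbb E\,m\Big(N\big(b;F(\theta^*)+\sigma v,\sigma^2\tau\big),\ \sigma^{2/L}N(b;v',\tau)\Big)\le C\rho_n .
$$
*If $v'=v$ and $F$ is onto, then (ii) is not needed and $\tau$ may be any fixed number in $[0,\tau_1]$.*

*Proof.* Write $N_v=N(b;v,\tau)$. We use $\frac12\|\theta\|^2\le R_b(\theta)\le2\|\theta\|^2$.

*Step 1: memorization is expensive.* Put $\eta=(1-\sqrt{\tau_1})/4$. By the inequalities of Chebyshev and Markov, with probability at least $1-C/n$,
$$
\big||\xi|_n-1\big|\le\eta\qquad\text{and}\qquad|v-\xi|_n\le\eta .
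$$
On this event, any $\theta$ that fits $v$ with error $\tau_1$ satisfies
$$
\frac{\langle\xi,F(\theta)\rangle}{n}\ge|\xi|_n\big(|\xi|_n-\sqrt{\tau_1}-\eta\big)\ge\eta .
$$
By scaling, the left-hand side is at most $(\|\theta\|^2/L)^{L/2}Z/\sqrt n$. Hence $N_v\ge(\eta\sqrt n/Z)^{2/L}$. Since $2/L\le1$, Jensen's inequality gives
$$
\mathbb E\min\{1,1/N_v\}\le Cn^{-1/L}. \tag{4}
$$
On the same event $|v|_n\le2$. So under (ii), $N_v\le r_+:=4n^A$ with probability at least $1-C/n$. Both bounds also hold for $v'$.

*Step 2: the teacher is cheap.* Multiplying every layer by $\sigma^{1/L}$ shows that $N(b;\sigma v,\sigma^2\tau)=\sigma^{2/L}N_v$. Grafting $\theta^*$ or its negative then gives, whenever $N_v<\infty$,
$$
\big|N(b;F(\theta^*)+\sigma v,\sigma^2\tau)-\sigma^{2/L}N_v\big|\le2\|\theta^*\|^2 .
$$
By (4), the expected $m$-distance between these two costs is at most $Cn^{-1/L}$. This proves the last sentence of the lemma. It remains to bound $\mathbb E\,m(N_v,N_{v'})$.

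*Step 3: the error at a given norm concentrates.* Let
$$
D(r;v)=\inf\{|v-F(\theta)|_n^2:R_b(\theta)\le r\}.
$$
Its square root is $1$-Lipschitz in $|\cdot|_n$ and is at most $|v|_n$. So (iii) gives $\mathbb E|D(r;v)-D(r;\xi)|\le C/\sqrt n$, and likewise for $v'$ and $\xi'$.

Now condition on $F$. Let $f$ be a point nearest to $\xi$ in the closure of $\{F(\theta):R_b(\theta)\le r\}$. The residual $s=\xi-f$ has $|s|\le|\xi|$. If resampling changes $\xi_i$ by $t_i$, then $D$ increases by at most $(t_i^2+2|t_i||s_i|)/n$. Efron–Stein and sub-Gaussianity give
$$
\operatorname{Var}\big(D(r;\xi)\mid F\big)\le\frac1{n^2}\,\mathbb E\Big[2\sum_it_i^4+8|\xi|^2\max_it_i^2\Big]\le\frac{C\log n}{n}.
$$
Given $F$, the variables $D(r;\xi)$ and $D(r;\xi')$ have the same mean. Therefore, for every $r$,
$$
\mathbb E|D(r;v)-D(r;v')|\le C\sqrt{\log n/n}. \tag{5}
$$

*Step 4: from errors to costs.* By Step 1, both $N_v$ and $N_{v'}$ lie in $[1,r_+]$ except with probability $Cn^{-1/L}$. In that case,
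$$
\Big|\log\frac{N_v}{N_{v'}}\Big|=\int_1^{r_+}\mathbf 1\{r\text{ lies strictly between }N_v\text{ and }N_{v'}\}\,\frac{dr}{r}.
$$
If $N_{v'}<r<N_v$, then $D(r;v')\le\tau\le D(r;v)$, and the other case is symmetric. Averaging over $\tau$ and using (5), we find
$$
\mathbb E\,m(N_v,N_{v'})\le Cn^{-1/L}+\frac1{|I|}\int_1^{r_+}\mathbb E|D(r;v)-D(r;v')|\,\frac{dr}r\le C\rho_n .\qquad∎
$$

*Proof of Theorem 4.1.* Apply Lemma A.2 with $v=\xi$ and $v'=\xi'$, using Lemma A.1 for (i). The sets of networks that fit given labels are closed under rebalancing. So Theorem 3.1 applies with $\kappa=\sigma^{2/L}$ and $\rho=C\rho_n$. ∎

### A.4 Proof of Theorem 4.2

*Step 1: the Gaussian limit.* Let $F^J(\theta)=(\Phi_\theta(x_i))_{i\le n}$. By Lemma A.1, $F^J$ converges weakly in $\ell^\infty(\mathcal B)^n$ to a map $F$. Its $n$ coordinates are independent copies of a centered Gaussian process $G$. We extend $F$ to all networks by scaling. The scaling and grafting identities are closed conditions, so $F$ satisfies them.

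Linear combinations of networks are networks. We may therefore assume that $g=(G(\psi_1),\dots,G(\psi_k))$ is standard Gaussian. Since $\varphi$ is continuous almost everywhere, the labels converge jointly with $F^J$. In the limit, $\Pr(y=1\mid G)=\varphi(g)$.

Put $\beta=\mathbb E[yg]$. Then $|\beta|\le\mathbb E|g_1|=\sqrt{2/\pi}$, so $\sigma^2=1-|\beta|^2\ge1-2/\pi$. Let $\mathbf g$ be the $n\times k$ matrix of the features, and let $\theta^*$ be a fixed network with $F(\theta^*)=\mathbf g\beta$.

*Step 2: rotating the labels.* Write $F(\theta)=\mathbf gc_\theta+F^\perp(\theta)$, where $c_\theta=\mathbb E[gG(\theta)]$. The coordinates of $F^\perp$ are i.i.d. centered Gaussian processes, independent of $(\mathbf g,y,y')$.

Given $\mathbf g$, draw $O$ independently from the Haar measure on the orthogonal maps of $\mathbb R^n$ that fix its columns. Then $(O^\top F,y,y')$ has the same law as $(F,y,y')$. Also $|y-O^\top F(\theta)|=|Oy-F(\theta)|$. Hence the costs of $y$ and $y'$ have the same joint law as the costs of
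$$
Oy=F(\theta^*)+\sigma v\qquad\text{and}\qquad v'=Oy',\qquad\text{where }v=O(y-\mathbf g\beta)/\sigma .
$$

*Step 3: the rotated labels are nearly Gaussian.* Let $s$ be either $(y-\mathbf g\beta)/\sigma$ or $y'$. The pairs $(g_i,s_i)$ are i.i.d., with $\mathbb Es_i^2=1$, $\mathbb E[s_ig_i]=0$ and finite moments of all orders.

Let $\Pi$ be the projection onto the columns of $\mathbf g$. Then
$$
Os=\Pi s+|s-\Pi s|\,\omega ,
$$
where, given $(F,y,y')$, the vector $\omega$ is uniform on the unit sphere of the orthogonal complement. Take $\chi\ge0$ with $\chi^2\sim\chi^2_{n-k}$ and a standard Gaussian $\zeta\in\mathbb R^n$, independent of each other and of everything else. Put $\xi=\chi\omega+\Pi\zeta$. Given $F$, this vector is standard Gaussian, so it is independent of $F$. Moreover,
$$
|Os-\xi|\le2|\Pi s|+|\Pi\zeta|+\big||s|-\sqrt n\big|+|\chi-\sqrt n| .
$$

The last three terms have bounded second moments. For example, $\mathbb E(|s|-\sqrt n)^2\le\operatorname{Var}(|s|^2)/n$. For the first term, the least singular value of $\mathbf g$ is at least $\sqrt n/2$ except with probability $e^{-cn}$. Hence
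$$
\mathbb E|\Pi s|^2\le\frac4n\,\mathbb E|\mathbf g^\top s|^2+(\mathbb E|s|^4)^{1/2}e^{-cn/2}\le C .
$$
Applying this construction to both choices of $s$ gives condition (iii) of Lemma A.2.

*Step 4: the remaining conditions.* Given $\xi$, the process $\langle\xi,F(\cdot)\rangle$ has the law of $|\xi|G$. This gives (i).

For (ii), take $M=4n$ networks from the non-degeneracy assumption. Their outputs form an $n\times M$ Gaussian matrix with i.i.d. rows. With probability at least $1-e^{-n/8}$, its least singular value is at least $M^{-A/2}\sqrt n/2$. Every vector with $|\cdot|_n\le1$ is then a combination of the columns with coefficients of size at most $2M^{A/2}$. Scaling and grafting realize this combination with a norm that is polynomial in $n$.

Lemma A.2 now gives $\mathbb E\Psi_b(F,y,y')\le C\rho_n$, where
$$
\Psi_b(F,y,y')=\frac1{|I|}\int_Im\big(N(b;y,\sigma^2\tau),\ \sigma^{2/L}N(b;y',\tau)\big)\,d\tau .
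$$

*Step 5: returning to finite images.* We claim that $\Psi_b$ is upper semicontinuous. Suppose that output maps converge uniformly on $\mathcal B$, and hence on every norm ball. For fixed labels, let $N_j(\tau)$ be their costs and $N(\tau)$ the cost for the limiting map. For $0<t<\tau$,
$$
N(\tau+t)\le\liminf_jN_j(\tau)\le\limsup_jN_j(\tau)\le N(\tau-t).
$$
Since $N$ is monotone, $N_j(\tau)\to N(\tau)$ in $[0,\infty]$ for all but countably many $\tau$. The function $m$ is bounded and upper semicontinuous on $[0,\infty]^2$, so the claim follows from the reverse Fatou lemma.

The portmanteau theorem gives $\limsup_J\mathbb E\Psi_b(F^J,y,y')\le C\rho_n$ for each $b$. Every finite positive cost satisfies
$$
|\log N(b)-\log N(b')|\le\max_i|\log(b_i/b_i')| .
$$
The expectations are therefore equicontinuous in $b$, and the bound is uniform on $[\frac12,2]^d$. Theorem 3.1 completes the proof. ∎

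*Non-degeneracy of single patches.* Let $p_1,p_2$ be two coordinates of the patch. The function
$$
(p_2-(t-w)p_1)_+-2(p_2-tp_1)_++(p_2-(t+w)p_1)_+=|p_1|\,\big(w-|p_2/p_1-t|\big)_+
$$
is nonnegative. For bounded $t$ and $w$, it is therefore computed at any depth by a network of bounded norm.

Choose a ball on which the density and $|p_1|$ are bounded below. We can find $M+1$ such functions with $w\asymp1/M$ and disjoint supports, each with support probability at least $c/M$ and second moment at least $c/M^3$. Let $X$ be a combination of the first $M$ with a unit coefficient vector. It vanishes on the support of the last one, and $(\mathbb EX)^2\le\Pr(X\ne0)\,\mathbb EX^2$. Hence
$$
\operatorname{Var}X\ge\frac cM\,\mathbb EX^2\ge\frac{c^2}{M^4}.
$$

### A.5 Proofs for Section 5

*Proof of Proposition 5.1.* We may assume that $\varepsilon\le1/L$. An interpolating network has $f_\theta(u_j)=1$, so $E_j\prod_{l\ge2}\|W_l\|_F^2\ge1$. By the AM–GM inequality,
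$$
R_a(\theta)\ge La_j^{1/L}+\sum_{i\ne j}a_iE_i .
$$
A rebalanced chain of single units computes the labels with $R_a=La_j^{1/L}$, so this number is the cost $N$. An efficient network therefore has $\sum_{i\ne j}a_iE_i\le\varepsilon N$. Dividing by the bound (3) gives the claim. ∎

*Proof of Proposition 5.2.* Let $V(b)$ and $V'(b)$ be the two optimal values. Both are infima of nonnegative, nondecreasing affine functions of $b$, and both have expectation at most $C$.

Grafting shows that $V$ is within $2\gamma\|\theta^*\|^2$ of the optimal value for the labels $\sigma\xi$. The Efron–Stein calculation in Lemma A.2 applies to that value, with near-minimizers in place of the nearest point, since the zero network bounds their residuals. Thus
$$
\mathbb E|V(b)-V'(b)|\le C\rho,\qquad\text{where }\rho=\gamma+\sqrt{\log n/n}.
$$

Put $h=\sqrt{\delta(\varepsilon+\rho)}$. If $h>\frac12$, the claim follows from $\gamma\sum_iE_i(\theta)\le V(a)+\varepsilon$ and the same bound for $\theta'$. Otherwise, let $Q_i$ be the second difference of $V$. Step 1 of Appendix A.1, with additive errors, gives
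$$
h\gamma\,|E_i(\theta)-E_i(\theta')|\le Q_i+2\varepsilon+\sum_{b\in\{a,a^+,a^-\}}|V(b)-V'(b)| .
$$
Step 2 gives $\mathbb EQ_i\le Ch^2/\delta$. Dividing by $h$ and summing over $i$ proves the claim. ∎

*Proof of Proposition 5.3.* The $E_{l,i}$ are nonnegative, add under grafting, scale quadratically with layer $l$, and sum to $\|W_l\|_F^2$. These are the only properties of the $E_i$ used in Appendices A.1 to A.4. The proof of (3) applies to every layer. ∎

*Proof of Proposition 5.4.* Write each patch as $\sum_i\sqrt{\lambda_i}\,z_iu_i$ with standard Gaussian $z$. Let $\tilde N$ be the cost for the same $z$ and the same labels after exchanging $\lambda_i$ and $\lambda_j$. Rescale the filters of the minimizer so that it computes the same function of $z$. This gives
$$
\tilde N\le N+\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big)(\lambda_iE_i-\lambda_jE_j).
$$
Exchanging $z_i$ and $z_j$ in every patch preserves the law of the data and exchanges $N$ with $\tilde N$. So the bounded variable $\log(\tilde N/N)$ has mean zero, and $\mathbb E[\tilde N/N]\ge1$. It follows that $\mathbb E[(\lambda_iE_i-\lambda_jE_j)/N]\ge0$. A minimizer is balanced, so $P_i=LE_i/N$, which proves the claim. ∎
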